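# Distillable states that are useless for one-way teleportation in any number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical communication alone simulates a $d$-dimensional identity channel with error $1-1/d$. With two-way communication, some number of copies of a resource state does better exactly when the state is distillable. We show that this equivalence fails when messages travel only from sender to receiver and no run may be discarded. Our tool is a symmetric two-extension whose realignment is positive semi-definite. If a finite-dimensional state has such an extension, then all of its tensor powers have teleportation error exactly $1-1/d$, for every $d$. This criterion is the equality case of a single-copy semi-definite program that bounds the error of all tensor powers. It holds for every full-rank state after sufficient loss on the receiver's side. We thereby obtain an open set of distillable examples in dimension $2\times3$, and we locate the critical transmissivity of a depolarized Bell pair within a factor of five. Among Werner states, the criterion holds exactly up to the one-copy distillability threshold. Finally, we show that one copy of a state can be useless while two copies are useful.

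## I. Introduction

The first thing to ask of an imperfect resource for teleportation [BBC+93] is whether it helps at all. Without entanglement, Alice can measure her input and have Bob prepare the state she found, which gives entanglement fidelity $1/d$ in dimension $d$. The Horodeckis showed that undistillable states never improve on this value [HHH99, HH99]. Conversely, enough copies of a distillable state give nearly perfect teleportation if two-way communication is allowed.

In teleportation proper, however, Bob sends no messages. Holdsworth, Singh, and Wilde [HSW22] accordingly defined the error of approximate teleportation by optimizing over one-way local operations and classical communication (LOCC). They bounded this error by semi-definite programs (SDPs) that combine two-extendibility with positive partial transpose (PPT) constraints. Their definition suggests a question that we have not found in the literature:

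> Does every distillable state beat classical teleportation under one-way LOCC, once enough copies are available?

There are reasons to expect that it does. The required advantage may be arbitrarily small, so no one-way distillation is needed. Alice may filter her share and revert to the classical strategy when the filter fails. For two qubits, this already makes a single copy of any entangled state useful [VV03].

In this paper we show that the answer is no. We give a semi-definite condition on one copy of a state which forces every tensor power to perform exactly at the classical level. The condition asks for a symmetric extension $\omega_{AB_1B_2}$ such that $\omega V$ has a positive partial transpose on $B_2$, where $V$ swaps $B_1$ and $B_2$. It is satisfied, for instance, by a Bell pair with 1% white noise and 30 dB of loss on Bob's side. One bit from Bob, reporting whether his photon arrived, lets a single such pair beat the classical value. Without that bit, no number of pairs does.

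Let us compare this with the known converse bounds for distillable states. For $k$-extendible resources, the fidelity is at most $1/d+1/k-1/(kd)$ [KDWW19]. For antidegradable channels, it decays exponentially at every positive rate [KBK+26]. Wu recently gave a tensor-stable SDP criterion that includes all PPT states and implies fidelity at most $1/\sqrt d$ [Wu26]. Each of these bounds leaves room for an advantage over classical teleportation. Ours gives the exact optimum $1/d$ at every blocklength and in every dimension. Distillable states that never increase a *classical* capacity have also been found recently [NAB26].

Our second application concerns the Werner states proportional to $I-tV$ in local dimension $q$. For $1/q<t\le1/2$, these have a negative partial transpose (NPT) and were conjectured to be undistillable [DSS+00, DCLB00]. Faisal proved that part of this interval is undistillable for every $q\ge3$ [Fai26]. To our knowledge, the whole interval has been settled only for up to two copies [FGP26, FHPV26, BGH26]. The conjecture is equivalent to saying that no number of copies beats classical teleportation under two-way LOCC. We prove the corresponding statement for one-way LOCC on the whole interval.

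### A. Organization of the paper

Section II recalls the teleportation error and relates it to the reduction criterion. Section III defines reflection-positive extensions. Section IV presents the SDP bound, its equality case, and a consequence for approximate quantum error correction. Section V treats lossy states and Werner states, compares our bound with that of [HSW22], and gives an example of two-copy activation. Section VI lists open questions. The longer proofs appear in the appendices.

## II. Background on approximate teleportation

### A. Notation

All systems are finite-dimensional, and we suppress identity operators and identity channels. We write $|\Gamma\rangle=\sum_i|ii\rangle$ and $\Gamma=|\Gamma\rangle\langle\Gamma|$. The maximally entangled state is $\Phi$, the maximally mixed state is $\pi$, the swap is $V$, and the partial transpose on $B$ is $T_B$. For an operator $X$, set $|X\rangle\!\rangle=(X\otimes I)|\Gamma\rangle$.

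### B. Simulation error

Alice and Bob share $\rho_{AB}$, and Alice holds a $d$-dimensional input $C$. She measures $CA$ with a POVM $\{\Lambda^x\}_x$ and sends $x$ to Bob. He applies a channel $\mathcal D^x_{B\to D}$ with $d$-dimensional output.

Let $e_{\mathrm{1WL}}(\rho;d)$ be the infimum, over such protocols, of the normalized diamond distance between the resulting channel and the identity. Twirling shows that it equals $1-F_d(\rho)$, where $F_d$ is the optimal entanglement fidelity [HSW22, Proposition 1]. We have $\operatorname{Tr}_C[\Lambda_{CA}\Phi_{RC}]=T_R(\Lambda_{RA})/d$ and $\operatorname{Tr}_R[\Phi_{RD}T_R(\Lambda_{RA})]=\Lambda_{DA}/d$, and so

$$
F_d(\rho)=\sup_{\{\Lambda^x,\mathcal D^x\}_x}\frac1{d^2}\sum_x\operatorname{Tr}\!\left[\Lambda^x_{AD}\,\mathcal D^x_{B\to D}(\rho_{AB})\right].\tag{1}
$$

The classical strategy gives $F_d(\rho)\ge1/d$. We call $\rho$ *useless* if $F_d(\rho)=1/d$ for every $d\ge2$. We call it *permanently useless* if $\rho^{\otimes n}$ is useless for every $n\ge1$.

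### C. Relation to the reduction criterion

The next proposition combines the filtering argument of [HH99] with the classical fallback used in [VV03].

**Proposition 1.** *Fix a state $\rho_{AB}$ and $d\ge2$, and let $\mathcal D_{B\to D}$ range over channels with $d$-dimensional output.*

*(a) If $\mathcal D(\rho)\le S_A\otimes I_D$ for every $\mathcal D$, then $F_d(\rho)\le\operatorname{Tr}[S]/d$.*

*(b) If $\mathcal D(\rho)\not\le\rho_A\otimes I_D$ for some $\mathcal D$, then $F_d(\rho)>1/d$. For $d=2$, this hypothesis says that $\mathcal D(\rho)$ is NPT.*

**Proof.** Part (a) follows from (1) and $\sum_x\Lambda^x=I$.

For (b), choose a unit vector $|v\rangle$ with $\gamma:=\langle v|\mathcal D(\rho)-\rho_A\otimes I|v\rangle>0$, and let $v_A$ be its marginal. Let $U_g$ run over the $d^2$ Heisenberg–Weyl operators on $D$. The operators $U_g|v\rangle\langle v|U_g^\dagger/d$ sum to $v_A\otimes I$. Complete them to a POVM with the $d$ operators $(I-v_A)\otimes|j\rangle\langle j|$. On outcome $g$, Bob applies $\mathcal D$ and then $U_g$. On outcome $j$, he prepares $|j\rangle$. By (1), the fidelity is $(1+\gamma)/d$.

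The last claim holds because $\sigma_A\otimes I-\sigma_{AD}$ is unitarily equivalent to $T_D(\sigma_{AD})$ when $D$ is a qubit. ∎

Thus a state is useless exactly when the reduction criterion survives every channel that Bob can apply. This is true of all PPT states. For tensor powers, the difficulty is that Bob may act jointly on all copies.

## III. Reflection-positive extensions

For an operator $\omega$ on $AB_1B_2$, with $B_1\simeq B_2\simeq B$, define

$$
\mathcal R(\omega):=T_{B_2}(\omega V_{B_1B_2}).
$$

This is the realignment map [CW03] applied to Bob's two systems. On product operators,

$$
\mathcal R(M\otimes X\otimes Y)=M\otimes|X\rangle\!\rangle\langle\!\langle Y^\dagger|.\tag{2}
$$

**Definition 2.** A *reflection-positive extension* of $\rho_{AB}\ge0$ is an operator $\omega_{AB_1B_2}$ such that

$$
\omega\ge0,\qquad V\omega V=\omega,\qquad\operatorname{Tr}_{B_2}[\omega]=\rho,\qquad\mathcal R(\omega)\ge0,\tag{3}
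$$

where $V=V_{B_1B_2}$. If one exists, we call $\rho$ *two-RP-extendible*.

The first three conditions are ordinary two-extendibility. When $A$ is trivial, the fourth says that $\operatorname{Tr}[\omega(X^\dagger\otimes X)]\ge0$ for all $X$, so the two receivers are positively correlated. Positivity of this kind has been studied for bipartite states in [TG09, Car14].

The PPT symmetric extensions of [DPS04], whose analogue for channels is used in [HSW22], require $T_{B_2}(\omega)\ge0$ instead. The two requirements coincide on the symmetric subspace of $B_1B_2$, where they force $\rho$ to be PPT. NPT examples must therefore make use of the antisymmetric subspace.

**Proposition 3.** *The two-RP-extendible operators include the separable ones. They are closed under positive linear combinations, tensor products, and completely positive maps on $A$.*

**Proof.** By (2), $\sum_x\alpha_x\otimes\beta_x\otimes\beta_x$ is a reflection-positive extension of $\sum_x\alpha_x\otimes\beta_x$, for $\alpha_x\geq0$ and states $\beta_x$. The map $\mathcal R$ is linear, factorizes over tensor products, and commutes with maps on $A$. ∎

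## IV. SDP lower bound on the simulation error for any number of copies

### A. The bound

Write $\rho_{AB}=\sum_{i,j}\rho_{ij}\otimes|i\rangle\langle j|$, and define a map from $A$ to $AB_1B_2$ by

$$
L_\rho:=\sum_{i,j}\rho_{ij}\otimes|ij\rangle .
$$

Let $\mu(\rho)$ be the minimum of $\operatorname{Tr}[S]$ over Hermitian $S_A$, $\Delta_{AB_1B_2}$, and $\omega_{AB_1B_2}$, subject to

$$
\begin{bmatrix}S&L_\rho^\dagger\\L_\rho&T_{B_2}(\Delta)\end{bmatrix}\ge0,\qquad-\omega\le\Delta\le\omega,\qquad\operatorname{Tr}_{B_2}[\omega]\le\rho.\tag{4}
$$

The point $\Delta=\omega=\rho\otimes\pi$, $S=d_B\rho_A$ is feasible, and the minimum is attained by compactness. The program is in the spirit of the transposition bounds of [HW01, WD16], with the transpose acting on an auxiliary second receiver. It does not depend on $d$.

**Theorem 4.** *If $S$ is part of a feasible point of (4), then $\mathcal D(\rho)\le S_A\otimes I_D$ for every channel $\mathcal D_{B\to D}$. Moreover, $\mu(\rho\otimes\sigma)\le\mu(\rho)\mu(\sigma)$. Consequently, for all $n\ge1$ and $d\ge2$,*

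$$
e_{\mathrm{1WL}}(\rho^{\otimes n};d)\ge1-\frac{\mu(\rho)^n}{d}.\tag{5}
$$

**Proof.** See Appendix A. ∎

### B. The equality case

**Theorem 5.** *Every state satisfies $\mu(\rho)\ge1$, with equality if and only if $\rho$ is two-RP-extendible. In that case $S=\rho_A$ is feasible in (4), and*

$$
e_{\mathrm{1WL}}(\rho^{\otimes n};d)=1-\frac1d\qquad\text{for all }n\ge1\text{ and }d\ge2.
$$

**Proof.** See Appendix B. ∎

**Remark 6.** The mechanism is easiest to see when $\rho_A$ is invertible. Let $Z=\mathcal D(\rho)$, and let $\omega'=(\mathcal D\otimes\mathcal D)(\omega)$ be the result of running the decoder at both receivers. Then

$$
Z\rho_A^{-1}Z\ \le\ \operatorname{Tr}_{D_2}[\omega'V_{D_1D_2}]\ \le\ Z .
$$

The first inequality is Cauchy–Schwarz for the positive form $\mathcal R(\omega)$. The second holds because $\omega'$ has nonnegative weight on the antisymmetric subspace. Together they give $Z\le\rho_A\otimes I$.

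### C. Approximate quantum error correction

**Corollary 7.** *Suppose that the Choi operator of a channel $\mathcal N$ is two-RP-extendible. Then every code for $\mathcal N^{\otimes n}$ with a $d$-dimensional input has entanglement fidelity at most $1/d$, even with unlimited forward classical communication.*

**Proof.** Proposition 3 and Theorems 4 and 5 give $(\mathcal D\circ\mathcal N^{\otimes n})(\Gamma)\le I$ for every decoder $\mathcal D$. Every positive operator $\xi$ on a reference $R$ and the channel inputs is a sum of terms $K\Gamma K^\dagger$, with $K$ acting on the reference side. Hence $(\mathcal D\circ\mathcal N^{\otimes n})(\xi)\le\xi_R\otimes I$, and its overlap with $\Phi$ is at most $\operatorname{Tr}[\xi]/d$. Sum this bound over the outcomes of the encoding instrument. ∎

## V. Examples

### A. States subject to noise and loss

For a $q$-dimensional input, let

$$
\mathcal N^{\delta,\eta}(X):=\eta\big[(1-\delta)X+\delta\operatorname{Tr}[X]\pi\big]+(1-\eta)\operatorname{Tr}[X]\,|\bot\rangle\langle\bot|,
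$$

where $|\bot\rangle$ is an erasure flag orthogonal to the input space. Here $\delta$ is the depolarizing probability and $\eta$ is the transmissivity.

**Theorem 8.** *Let $q\ge2$ and $0<\delta\le1$, and suppose that*

$$
0<\eta\le\frac{\delta}{1+(q-1)(q+1)^2(1-\delta)^2}.\tag{6}
$$

*Then $\mathcal N^{\delta,\eta}_B(\tau_{AB})$ is two-RP-extendible, and hence permanently useless, for every state $\tau_{AB}$ with $d_B=q$.*

**Proof.** See Appendix C. ∎

Every full-rank state has the form $(1-\delta)\tau_{AB}+\delta\,\tau_A\otimes\pi_B$ for some $\delta>0$. Thus every full-rank state becomes permanently useless at some nonzero transmissivity. Loss never destroys two-way distillability, because Bob can announce which systems arrived.

**Corollary 9.** *Let $q=2$, $0<\delta<2/3$, and $0<\eta\le1$. The state $\rho^{\delta,\eta}:=\mathcal N^{\delta,\eta}_B(\Phi_{AB})$ is distillable. Furthermore:*

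*(a) It is permanently useless if $\eta\le\dfrac{\delta}{1+9(1-\delta)^2}$.*

*(b) A single copy has $F_2>1/2$ if $\eta>\dfrac{2\delta}{1+3(1-\delta)^2}$.*

*These two thresholds differ by a factor of at most five.*

**Proof.** The pairs that arrive have fidelity $1-3\delta/4>1/2$ with $\Phi$, so they are distillable [BBP+96]. Part (a) is Theorem 8.

For (b), let Bob replace $|\bot\rangle$ by $|0\rangle$, obtaining a two-qubit state $\sigma$. On the span of $|01\rangle$ and $|10\rangle$, its partial transpose is

$$
\frac14\begin{bmatrix}\eta\delta&2\eta(1-\delta)\\2\eta(1-\delta)&\eta\delta+2(1-\eta)\end{bmatrix}.
$$

The determinant is negative under the stated condition, so Proposition 1(b) applies. The ratio of the thresholds is $2(1+9x)/(1+3x)$ with $x=(1-\delta)^2\le1$, which is at most five. ∎

The values $\delta=10^{-2}$ and $\eta=10^{-3}$ give the example in the introduction. If Bob reports whether his system arrived, one copy achieves fidelity $\eta(1-3\delta/4)+(1-\eta)/2>1/2$.

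**Corollary 10.** *The distillable, permanently useless states on $\mathbb C^2\otimes\mathbb C^3$ contain a nonempty open set. There are no such states when Bob holds a qubit. On $\mathbb C^3\otimes\mathbb C^3$, there is a distillable state that is permanently useless both from Alice to Bob and from Bob to Alice.*

**Proof.** The two-RP-extendible states form a convex set containing the separable states, and hence a neighborhood of the maximally mixed state [ZHSL98]. Mixing a state from Corollary 9(a) with a little white noise therefore gives an interior point that is still NPT. Being NPT is an open condition, and NPT states are distillable when one side is a qubit [DCLB00].

If Bob holds a qubit, every NPT state is useful by Proposition 1(b) with $\mathcal D=\mathrm{id}$.

For the last claim, apply $\mathcal N^{\delta,\eta}$ to both halves of a Bell pair, with $(1-\delta)^2>1/3$ and $\eta$ satisfying (6). Theorem 8 applies in each direction, and the pairs that arrive on both sides are distillable. ∎

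### B. Werner states

On $\mathbb C^q\otimes\mathbb C^q$, let

$$
\rho^t:=\frac{I-tV}{q(q-t)},\qquad-1\le t\le1.
$$

These states [Wer89] are separable for $t\le1/q$ and NPT otherwise. They are one-copy distillable exactly when $t>1/2$ [DSS+00, DCLB00].

**Theorem 11.** *For every $q\ge2$, the state $\rho^t$ is two-RP-extendible if and only if $t\le1/2$. In particular, it is permanently useless for all $t\le1/2$. For $t>1-1/q$, a single copy has $F_2>1/2$.*

**Proof.** See Appendix D. ∎

The threshold $1/2$ is thus the same as the one-copy distillability threshold in every dimension. Theorem 11 does not decide two-way distillability, since by Corollary 9 two-RP-extendible states can be distillable.

### C. Comparison with PPT-extendible channels

The bound of [HSW22] relaxes the set of protocols. Following [KDWW19, BBFS21], call a protocol *$k$-PPT-extendible* if it extends to a channel with $k$ receivers that is permutation covariant, non-signaling from each receiver, and completely PPT-preserving with respect to every subset of receivers. Let $e_{k\mathrm{PE}}$ be the optimal error over these protocols. The case $k=2$ is the SDP of [HSW22].

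**Proposition 12.** *If $\rho$ is distillable and $d\ge k\ge2$, then*

$$
\limsup_{n\to\infty}e_{k\mathrm{PE}}(\rho^{\otimes n};d)\le\Big(1-\frac1k\Big)\Big(1-\frac1{d^2}\Big)<1-\frac1d .
$$

**Proof.** Choose one of the $k$ receivers uniformly at random, run two-way distillation and teleportation with him, and give $\pi$ to the others. This channel is permutation covariant and is LOCC among all parties, so it meets every PPT constraint. Once a receiver's output is discarded, the remaining outputs do not depend on his input. The simulated channel tends to a mixture of the identity, with weight $1/k$, and the completely depolarizing channel, whose error is $1-1/d^2$. ∎

For the states of Corollary 9(a), the two-PPT-extendible bound therefore falls short of the true error in every dimension $d$ once $n$ is large. The bound (5) is exact for all $n$ and $d$.

### D. One copy does not decide usefulness

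A criterion that is stable under tensor products is needed, because uselessness itself is not stable.

**Proposition 13.** *There are a useless state $\rho'$ and a PPT state $\sigma$ such that $F_2(\rho'\otimes\sigma)>1/2$. There is also a useless state $\tau$ such that $F_2(\tau^{\otimes2})>1/2$.*

**Proof.** See Appendix E. ∎

## VI. Conclusion

We have shown that distillability does not guarantee any advantage in deterministic one-way teleportation, however many copies are supplied. The obstruction is a symmetric extension in which the two receivers are positively correlated. It can be checked on a single copy, and it covers both highly lossy noisy states and all one-copy undistillable Werner states.

We leave the following questions open.

1. What is the exact threshold for permanent uselessness in our two families? For Werner states it lies between $1/2$ and $1-1/q$. For the noisy Bell pair it lies between the bounds of Corollary 9.
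2. Is the tensor product of a PPT state and a two-RP-extendible state always useless? The state $\rho'$ of Proposition 13 is only shown to be useless as a single copy, so it does not settle this.
3. Is there a criterion that is both necessary and sufficient for permanent uselessness? Ours is only sufficient, since it misses PPT states that are not two-extendible.

## Appendix A: Proof of Theorem 4

### 1. Applying the decoder to the block constraint

Let $\mathcal D$ have Kraus operators $K_f$, and put $Z=\mathcal D(\rho)$. Define $N=\sum_fK_f\otimes\overline{K}_f$, a map from $B_1B_2$ to $DD'$. It satisfies $N|X\rangle\!\rangle=|\mathcal D(X)\rangle\!\rangle$. For $N_m=\langle m|_{D'}N$, it follows that

$$
N_mL_\rho=Z\,(I_A\otimes|m\rangle_D).
$$

Conjugate the block matrix in (4) by $\operatorname{diag}(I_A\otimes|m\rangle_D,\ I_A\otimes N_m)$ and sum over $m$. This gives

$$
\begin{bmatrix}S\otimes I_D&Z\\Z&Y\end{bmatrix}\ge0,\qquad Y:=\operatorname{Tr}_{D'}[N\,T_{B_2}(\Delta)N^\dagger].\tag{A1}
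$$

### 2. Bounding the lower block

Let $U=\sum_fK_f\otimes|f\rangle_E$ be the Stinespring isometry of $\mathcal D$. For $X$ on $AB_1B_2$, write $\widetilde X=(U\otimes U)X(U\otimes U)^\dagger$. We claim that

$$
Y=\operatorname{Tr}_{E_1D_2E_2}[\widetilde\Delta\,V_{E_1E_2}].\tag{A2}
$$

Both sides are linear in $\Delta$. For $\Delta=M\otimes X\otimes X'$, both equal

$$
M\otimes\sum_{f,g}K_fXK_g^\dagger\,\operatorname{Tr}[K_gX'K_f^\dagger],
$$

which proves the claim. Next, with $V=V_{E_1E_2}$,

$$
\widetilde\omega-\widetilde\Delta V=(\widetilde\omega+\widetilde\Delta)\frac{I-V}2+(\widetilde\omega-\widetilde\Delta)\frac{I+V}2.\tag{A3}
$$

The operators $\widetilde\omega\pm\widetilde\Delta$ are positive semi-definite. The projectors $(I\mp V)/2$ act only on systems that are traced out in (A2). The partial trace of (A3) is therefore positive semi-definite, and

$$
Y\le\operatorname{Tr}_{E_1D_2E_2}[\widetilde\omega]=\mathcal D(\operatorname{Tr}_{B_2}[\omega])\le Z.
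$$

Evaluating (A1) on vectors of the form $(v,-v)$ now gives

$$
0\le S\otimes I-2Z+Y\le S\otimes I-Z.
$$

### 3. Tensor products

Take feasible points $(S,\Delta,\omega)$ for $\rho$ and $(S',\Delta',\omega')$ for $\sigma$. We check that their tensor product is feasible for $\rho\otimes\sigma$.

Up to reordering systems, $L_{\rho\otimes\sigma}=L_\rho\otimes L_\sigma$. The required block matrix is therefore a principal submatrix of the tensor product of the two given ones. Also,

$$
2(\omega\otimes\omega'\pm\Delta\otimes\Delta')=(\omega+\Delta)\otimes(\omega'\pm\Delta')+(\omega-\Delta)\otimes(\omega'\mp\Delta')\ge0.
$$

The marginal constraints multiply because $\omega,\omega'\ge0$. Hence $\mu$ is submultiplicative, and (5) follows from Proposition 1(a). ∎

## Appendix B: Proof of Theorem 5

Write $V=V_{B_1B_2}$ and $G=I_A\otimes|\Gamma\rangle_{B_1B_2}$. Then $G^\dagger L_\rho=\rho_A$.

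### 1. An extension gives a feasible point

Let $\omega$ satisfy (3), and set $\Delta=\omega V$. Since $\omega\ge0$ commutes with $V$, the operator $\Delta$ is Hermitian and $-\omega\le\Delta\le\omega$.

By (2), $\mathcal R(M\otimes X\otimes Y)G=\operatorname{Tr}[Y]\,M\otimes|X\rangle\!\rangle$. Linearity and $\operatorname{Tr}_{B_2}[\omega]=\rho$ then give $\mathcal R(\omega)G=L_\rho$. Therefore

$$
\begin{bmatrix}\rho_A&L_\rho^\dagger\\L_\rho&T_{B_2}(\Delta)\end{bmatrix}=\begin{bmatrix}G^\dagger\\I\end{bmatrix}\mathcal R(\omega)\begin{bmatrix}G&I\end{bmatrix}\ge0.
$$

So $S=\rho_A$ is feasible and $\mu(\rho)\le1$. The formula for the error follows from (5) and the classical strategy.

### 2. A feasible point of value one gives an extension

For any feasible point, conjugate the block matrix in (4) by $\begin{bmatrix}I&-G^\dagger\end{bmatrix}$ and take the trace. Using $T_{B_2}(\Gamma)=V$, we obtain

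$$
\operatorname{Tr}[S]\ge2-\operatorname{Tr}[\Delta V]\ge2-\operatorname{Tr}[\omega]\ge1.
$$

The middle inequality uses the decomposition (A3), with $\omega$, $\Delta$, and $V_{B_1B_2}$ in place of $\widetilde\omega$, $\widetilde\Delta$, and $V_{E_1E_2}$.

If $\operatorname{Tr}[S]=1$, all of these inequalities are equalities. Then $\operatorname{Tr}[\omega]=1$, which forces $\operatorname{Tr}_{B_2}[\omega]=\rho$. Both terms in the decomposition have zero trace. Each is a product of two positive semi-definite operators, so both vanish, and $\Delta=\omega V$. Since $\Delta$ is Hermitian, $\omega$ commutes with $V$. Finally, $\mathcal R(\omega)=T_{B_2}(\Delta)\ge0$. ∎

## Appendix C: Proof of Theorem 8

Every $\tau_{AB}$ is the image of $\Gamma_{AB}$ under a completely positive map on $A$. By Proposition 3, it suffices to extend the Choi operator

$$
\eta(1-\delta)\Gamma_{AB}+\eta\delta\,I_A\otimes\pi_B+(1-\eta)I_A\otimes\bot,
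$$

where $\bot=|\bot\rangle\langle\bot|$. Below, the operators $I$, $V$, and $\Gamma$ are supported on the unerased subspaces. Put $\kappa=1-\eta(2-\delta)$ and

$$
\omega=\eta\delta\,I_A\otimes\frac{I+V}{q(q+1)}+\eta(1-\delta)\big(\Gamma_{AB_1}\otimes\bot_{B_2}+\Gamma_{AB_2}\otimes\bot_{B_1}\big)+\kappa\,I_A\otimes\bot\otimes\bot .
$$

This describes a simple broadcast channel. Both receivers get the same random pure state, or one of them gets the input, or neither gets anything. The operator is swap invariant and has the required marginal. It is positive semi-definite if $\kappa\ge0$.

By (2), $\mathcal R(\omega)$ is supported on the direct sum of $A\otimes\mathbb C^q\otimes\mathbb C^q$ and $A\otimes|\bot\bot\rangle$. On this space it equals

$$
\begin{bmatrix}\dfrac{\eta\delta}{q(q+1)}\,I_A\otimes(I+\Gamma)&\eta(1-\delta)L\\[2mm]\eta(1-\delta)L^\dagger&\kappa I_A\end{bmatrix},\qquad L=\sum_{i,j}|i\rangle\langle j|_A\otimes|ij\rangle .
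$$

We have $L^\dagger L=qI_A$, $\langle\Gamma|L=I_A$, and $(I+\Gamma)^{-1}=I-\Gamma/(q+1)$. Taking a Schur complement, the matrix is positive semi-definite exactly when

$$
\kappa\ge\frac{\eta(1-\delta)^2}{\delta}\,q(q+1)\Big(q-\frac1{q+1}\Big).
$$

This implies $\kappa\ge0$. It rearranges to (6), because $\delta(2-\delta)=1-(1-\delta)^2$ and $q(q^2+q-1)-1=(q-1)(q+1)^2$. ∎

## Appendix D: Proof of Theorem 11

Write $V=V_{B_1B_2}$, $W=V_{AB_1}$, and $\Gamma=\Gamma_{B_1B_2}$. Then $V_{AB_2}=VWV=WVW$, and the two cyclic permutations are $VW$ and $WV$. The operators $P_\pm=(I\pm W)/2$ are projectors with $\langle\Gamma|P_\pm|\Gamma\rangle=\frac{q\pm1}2I_A$. Hence $P_\pm\Gamma P_\pm\le\frac{q\pm1}2P_\pm$, that is,

$$
Q_\pm:=(q\pm1)(I\pm W)-(I\pm W)\Gamma(I\pm W)\ge0.\tag{D1}
$$

### 1. An extension for $t\le1/2$

By Proposition 3, it suffices to treat $t=1/2$, since smaller values of $t$ are mixtures of $\rho^{1/2}$ and the separable state $\rho^{-1}$. Define

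$$
\Omega=(4q+7)I-(2q+5)(W+VWV)+(q+1)(V+VW+WV).
$$

This operator commutes with $V$.

To check positivity, evaluate it in the three irreducible representations of $S_3$. In the trivial representation it equals $3q$, and in the sign representation it equals $9q+18$. In the two-dimensional representation, $VW+WV=-I$ and $W+VWV=-V$, so it equals $(3q+6)(I+V)$. Thus $\Omega\ge0$.

Under $\operatorname{Tr}_{B_2}$, the operators $I,\ W,\ VWV,\ V,\ VW,\ WV$ become $qI,\ qW,\ I,\ I,\ W,\ W$, respectively. Therefore

$$
\operatorname{Tr}_{B_2}[\Omega]=(2q-1)(q+2)(2I-W),
$$

which is proportional to $\rho^{1/2}$.

Finally, multiplying by $V$ and transposing $B_2$ gives

$$
\begin{aligned}
\mathcal R(\Omega)&=(4q+7)\Gamma-(2q+5)(W\Gamma+\Gamma W)+(q+1)(I+W+W\Gamma W)\\
&=(q+2)(2I-W)\Gamma(2I-W)+Q_+\ \ge\ 0 .
\end{aligned}
$$

### 2. No extension for $t>1/2$

Let $\omega$ be a reflection-positive extension of $\rho^t$, and set

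$$
f=\operatorname{Tr}[\omega W]=\frac{1-tq}{q-t},\qquad s=\operatorname{Tr}[\omega V],\qquad g=\operatorname{Tr}[\omega VW]=\operatorname{Tr}[\omega WV].
$$

For $X=I,\ W,\ \Gamma,\ W\Gamma,\ \Gamma W,\ W\Gamma W$, the quantity $\operatorname{Tr}[\mathcal R(\omega)X]$ equals $s,\ g,\ 1,\ f,\ f,\ g$, respectively. Taking $X=(W-f)\Gamma(W-f)$ and $X=Q_-$ gives

$$
g\ge f^2,\qquad(q-1)(s-g)\ge1-2f+g.
$$

The operator $(2I-VW-WV)(I-V)$ is a product of commuting positive semi-definite operators. Its expectation in $\omega$ gives $1+f\ge s+g$. Combining the three inequalities,

$$
(q-1)(1+f)\ge1-2f+(2q-1)f^2 .
$$

Equivalently, $(1-f)\big((2q-1)f+q-2\big)\ge0$. Since $f\le1$, this implies $f\ge(2-q)/(2q-1)$, which is the condition $t\le1/2$.

### 3. Usefulness for $t>1-1/q$

Let Bob's channel have Kraus operators $|0\rangle\langle0|+|1\rangle\langle1|$ and $|0\rangle\langle j|$ for $2\le j<q$. On the span of $|00\rangle$ and $|11\rangle$, the partial transpose of the output is proportional to

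$$
\begin{bmatrix}q-1-t&-t\\-t&1-t\end{bmatrix}.
$$

Its determinant $q-1-qt$ is negative, so Proposition 1(b) applies. ∎

## Appendix E: Proof of Proposition 13

### 1. A sufficient condition for one copy

Suppose that the kernel of $\rho_{AB}$ contains no nonzero product vector. We show that

$$
\rho'=\eta\rho+(1-\eta)\rho_A\otimes|\bot\rangle\langle\bot|
$$

is useless for small enough $\eta>0$.

The marginal $\rho_A$ is invertible. Put $J=\rho_A^{-1/2}\rho\,\rho_A^{-1/2}$. By compactness, there is $c\in(0,1]$ such that $\langle ab|J|ab\rangle\ge c$ for all unit vectors $a$ and $b$. By Proposition 1(a), it suffices to prove

$$
\eta\,\mathcal D(J)+(1-\eta)I_A\otimes\zeta\le I\tag{E1}
$$

for every channel $\mathcal D$ and every state $\zeta$. By convexity, we may take $\zeta=|0\rangle\langle0|$.

Let $Z=\mathcal D(J)$, $P=I_A\otimes\zeta$, $Q=I-P$, and $m=\|\mathcal D^\dagger(I-\zeta)\|_\infty\le1$. If $m=0$, then $Z=P$ and (E1) holds. Otherwise, $\mathcal D^\dagger(I-\zeta)\ge m|b\rangle\langle b|$ for some unit vector $b$, which gives $PZP\le(1-cm)P$. Also, $\|QZQ\|_\infty\le\operatorname{Tr}[QZ]\le d_Am$. Since $Z\ge0$,

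$$
Z\le(1+cm)PZP+\Big(1+\frac1{cm}\Big)QZQ\le P+\frac{2d_A}{c}\,Q .
$$

Thus (E1) holds for $\eta\le c/(2d_A)$.

### 2. The two states

We use the Tiles basis of [BDM+99]. It consists of five real orthonormal product vectors $\psi_i=a_i\otimes b_i$ in $\mathbb C^3\otimes\mathbb C^3$, and no nonzero product vector is orthogonal to all of them. Up to normalization, $\psi_1,\dots,\psi_5$ are

$$
|0\rangle(|0\rangle-|1\rangle),\quad(|0\rangle-|1\rangle)|2\rangle,\quad|2\rangle(|1\rangle-|2\rangle),\quad(|1\rangle-|2\rangle)|0\rangle,\quad\sum_{i,j}|ij\rangle .
$$

Let $\Pi$ project onto their span, and let $M=I-\Pi$, so that $M=T_B(M)$. Take $\rho\propto\Pi+|\chi\rangle\langle\chi|$ with $\chi=\psi_1+\psi_2$. Its kernel is the range of $M$, so part 1 gives a useless state $\rho'$.

We have $M\rho=0$. On the other hand, $MT_B(\rho)|a_2b_1\rangle$ is a positive multiple of $M|02\rangle$. This vector is nonzero because $\langle02|\Pi|02\rangle=1/2+1/9<1$. Hence $MT_B(\rho)\ne0$.

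Define $X=T_B(MT_B(\rho))$. On two further qutrits $A'B'$ and two qubits $A''B''$, let

$$
\sigma\propto M\otimes|01\rangle\langle01|+X\otimes|00\rangle\langle11|+X^\dagger\otimes|11\rangle\langle00|+\beta I\otimes(I-|01\rangle\langle01|).
$$

For large $\beta$, this operator is positive semi-definite. Its partial transpose on $B'B''$ consists of two blocks equal to $\beta I$ and the block

$$
\begin{bmatrix}M&MT_B(\rho)\\T_B(\rho)M&\beta I\end{bmatrix}.
$$

The latter is positive semi-definite for large $\beta$, because $M$ is a projector. So $\sigma$ is PPT.

### 3. Activation

We use a projection familiar from activation by PPT states [EVWW01]. Bob tests whether $BB'$ is in the maximally entangled state of two qutrits. If it is, he outputs $B''$. Otherwise he outputs $|0\rangle$. Call this channel $\mathcal D$.

Project Alice's systems $AA'$ of $\mathcal D(\rho'\otimes\sigma)$ onto the maximally entangled state, and call the remaining two-qubit operator $\xi$. Bob's failure branch contributes to neither $\langle01|\xi|01\rangle$ nor $\langle00|\xi|11\rangle$. Since $\rho$ is real, up to positive factors we have

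$$
\langle01|\xi|01\rangle\propto\operatorname{Tr}[\rho M]=0,\qquad\langle00|\xi|11\rangle\propto\operatorname{Tr}[\rho X]=\|MT_B(\rho)\|_2^2>0 .
$$

The partial transpose of $\xi$ thus has a zero diagonal entry in a nonzero row, so $\xi$ is NPT. A local projection preserves the PPT property, so $\mathcal D(\rho'\otimes\sigma)$ is NPT as well. Proposition 1(b) gives $F_2(\rho'\otimes\sigma)>1/2$.

Finally, let $\tau$ be the equal mixture of $\rho'$ and $\sigma$, with a classical flag held by both parties. It is useless, because each component satisfies the hypothesis of Proposition 1(a) with its own marginal. Given two copies, the parties run the protocol for $\rho'\otimes\sigma$ when the flags indicate that pair, and the classical strategy otherwise. Hence $F_2(\tau^{\otimes2})>1/2$. ∎
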